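# Why Depth Adds No Error: a Short Proof that Deep Networks Avoid the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poggio, Mhaskar, Rosasco, Miranda and Liao showed that $O((n-1)\epsilon^{-2/m})$ units with any smooth non-polynomial activation approximate, within $\epsilon$, a function of $n$ variables composed of $C^m$ functions along a binary tree. This note proves their theorem from first principles, using one choice of basis, one convolution and one inductive inequality. The constant depends only on $m$.

## 1 The approximation theorem for deep networks

### 1.1 Introduction

A proof of the main theorem of Poggio et al. [1, Theorem 2] has to answer three questions. How many units reproduce a polynomial? How well does a polynomial approximate a constituent function? What happens to the errors on their way to the root of the tree? The proof in [1] treats the third question in a few lines and leaves the first two to a theorem of Mhaskar [2], where most of the work lies.

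Here all three are answered without quoting any approximation theorem. The tools are linear algebra, calculus and basic facts about Fourier series and transforms. The main points are these:

1. *The number of units is a dimension.* The Taylor polynomials of the units span the polynomials of degree at most $k$, so some of them form a basis. There is no need to construct that basis or to find a special bias.
2. *The rate comes from one convolution.* This is the classical argument for Jackson's theorem, applied on the box that the inputs of a node actually occupy.
3. *One inequality handles the whole tree.* At every node, the target $f_v$ and the network output $P_v$ satisfy
$$\|f_v-P_v\|+\epsilon\|P_v\|\le\epsilon .$$
This keeps the error below $\epsilon$ at every depth, and it keeps every output in the domain of the next constituent.

## 2 Previous theoretical work

The route from smooth functions to networks through polynomials is Mhaskar's [2], and it is kept here. His proof extends the target to a larger cube, approximates it by Chebyshev sums, and realizes each monomial by divided differences in the weights. It needs a bias at which no derivative of the activation vanishes. In [1] this bias is supplied by the theorem of Corominas and Sunyer Balaguer [3], which rests on Baire category. The simplest version known to us is in Pinkus's survey [4, Theorem 6.8]. It quotes Jackson's theorem, decomposes polynomials into ridge polynomials, and takes univariate differences at such a bias. Geuchen and Voigtlaender [5] carry out Mhaskar's scheme in detail for complex-valued networks.

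Lemma 1 below has several close relatives. Leshno, Lin, Pinkus and Schocken [6] prove density from the fact that no derivative of the activation vanishes identically, but they do not count units. Rolnick and Tegmark [7, Propositions 3.3 and 4.5] rescale a Taylor match into a uniform approximation of a homogeneous polynomial, and we borrow this rescaling. They also match univariate Taylor polynomials by a Vandermonde matrix, assuming nonzero Taylor coefficients at a common bias. Chong [8] counts units by the dimension of the polynomial space, using generalized Wronskian and Vandermonde determinants. Huang [9] varies biases and scales to make a Wronskian nonsingular. What Lemma 1 adds is that, if the basis is extracted from all units at once, the special bias and all these computations disappear.

Lemma 2 is a form of Jackson's theorem (see [10, Chapter 7]). The cosine substitution and the kernel with vanishing moments are standard, and no novelty is claimed for them.

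The usual passage from shallow to deep networks is the Lipschitz estimate of [1], called "good propagation of errors" in [11]. With accuracy $\eta$ at each node of a tree of depth $D$, it gives error $D\eta$, provided the approximate outputs stay in the domains of the constituents. Taken literally, it therefore yields $O((n-1)(D/\epsilon)^{2/m})$ units, where $\log_2 n\le D\le n-1$. Kang and Gong [12] point out that the constants in such bounds may grow with $n$. The recent bounds for norm-constrained ReLU networks in [13] also have a prefactor that depends on the graph. We know of no earlier use of the inequality in point 3, which removes both the factor $D$ and the proviso.

## 3 Approximation by shallow and deep networks

### 3.1 Norms and smoothness classes

Let $I^d=[-1,1]^d$, and let $\|\cdot\|$ denote the sup norm of a function on its domain. A subscript restricts the supremum to a subset. For vectors and multi-indices, $|\cdot|$ is the sum of the absolute values of the entries. For an integer $m\ge1$, the class $W_m^d$ of [1] consists of the $h\in C^m(I^d)$ with
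$$\|h\|+\sum_{1\le|\beta|\le m}\|D^\beta h\|\le1 .$$

Split the sum as $A_1+\dots+A_d$, where $A_i=A_i(h)$ collects the terms in which $\beta_i$ is the first nonzero entry of $\beta$. Membership in $W^d_m$ then reads
$$\|h\|+\sum_i A_i\le 1. \tag{1}$$
Since $A_i\ge\|\partial_i h\|$, the mean value theorem gives
$$|h(x)-h(y)|\le\sum_i A_i\,|x_i-y_i|\qquad(x,y\in I^d). \tag{2}$$

### 3.2 Networks and compositional functions

Throughout, $\sigma:\mathbb R\to\mathbb R$ is infinitely differentiable and not a polynomial. A *unit* is a function $x\mapsto\sigma(\langle w,x\rangle+b)$, with $w\in\mathbb R^d$ and $b\in\mathbb R$. The class $\mathcal S_{M,d}$ of shallow networks consists of the linear combinations of $M$ units.

Consider a binary tree, balanced or not, with $n$ leaves and hence $n-1$ internal nodes. The leaves carry the coordinates $x_1,\dots,x_n$. Each internal node applies a *constituent function* to the values of its two children, and the root gives the output. If all constituents lie in $W_m^2$, the resulting function on $I^n$ belongs to the class $W_m^{n,2}$. By (1), all its intermediate values lie in $[-1,1]$. If all constituents lie in $\mathcal S_{M,2}$, the result is a *deep network* with $N=(n-1)M$ units.

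### 3.3 Shallow networks

The first theorem treats a single node. A *box* is a set $B=\prod_{i=1}^d[-r_i,r_i]$ with $0\le r_i\le1$.

**Theorem 1.** *For $0<\epsilon\le1$ there is an integer $M\le c(m,d)\,\epsilon^{-d/m}$ with the following property. For every $h\in C^m(I^d)$ and every box $B$, some $Q\in\mathcal S_{M,d}$ satisfies*
$$\|h-Q\|_B\le\frac{\epsilon}{2}\sum_i r_iA_i .$$

The proof passes through the space $\Pi_k$ of polynomials of total degree at most $k$ in $d$ variables.

**Lemma 1.** *Every $p\in\Pi_k$ is a uniform limit on $I^d$ of networks in $\mathcal S_{M,d}$, where $M=\dim\Pi_k$.*

*Proof.* The Taylor polynomial of order $k$ at the origin of the unit with parameters $w,b$ is
$$J_{w,b}(x)=\sum_{|\alpha|\le k}\sigma^{(|\alpha|)}(b)\,\frac{w^\alpha x^\alpha}{\alpha!}.$$
Suppose a linear functional $\lambda$ on $\Pi_k$ annihilates every $J_{w,b}$. For each $b$, the expression $\lambda(J_{w,b})$ is then the zero polynomial in $w$, so $\sigma^{(|\alpha|)}(b)\,\lambda(x^\alpha)=0$ for all $|\alpha|\le k$. No derivative of $\sigma$ vanishes identically, so $\lambda=0$. Hence the $J_{w,b}$ span $\Pi_k$, and there are $M$ units $u_j$ whose Taylor polynomials $J_j$ form a basis.

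For $0<t\le1$, expand $p(x/t)=\sum_j a_j(t)J_j(x)$. The $a_j(t)$ are fixed linear functions of the coefficients of $p(x/t)$, so they are $O(t^{-k})$. Replace $x$ by $tx$ and use Taylor's formula. As $t\to0$, uniformly on $I^d$,
$$p(x)-\sum_{j=1}^M a_j(t)\,u_j(tx)=\sum_{j=1}^M a_j(t)\,(J_j-u_j)(tx)=O(t^{-k}\,t^{k+1})\to0 .$$
Each $x\mapsto u_j(tx)$ is again a unit. $\square$

**Lemma 2.** *There is $C=C(m,d)\ge1$ such that, for every $h\in C^m(I^d)$, every box $B$ and every integer $k\ge1$, some $p\in\Pi_k$ satisfies*
$$\|h-p\|_B\le Ck^{-m}\sum_i r_iA_i .$$

*Proof.* Fix a real $C^\infty$ function $\chi$ on $\mathbb R^d$ that is even in each variable, equals $1$ near the origin, and vanishes for $|\xi|\ge1$. Write $\chi(\xi)=\int K(s)e^{\mathrm i\langle\xi,s\rangle}\,ds$. The kernel $K$ is real, rapidly decreasing and even in each variable. Evaluating $\chi$ and its derivatives at $0$ shows that $\int K=1$ and $\int s^\alpha K(s)\,ds=0$ for $\alpha\ne0$. Put
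$$g(\theta)=h(r_1\cos\theta_1,\dots,r_d\cos\theta_d),\qquad G(\theta)=\int_{\mathbb R^d}K(s)\,g(\theta+s/k)\,ds .$$

The function $G$ is continuous, and it is $2\pi$-periodic and even in each variable. Its Fourier coefficients $\chi(\nu/k)\hat g(\nu)$ vanish for $|\nu|\ge k$. So $G$ is a real linear combination of the products $\prod_i\cos(\nu_i\theta_i)$ with $|\nu|<k$. Since $\cos j\theta$ is a polynomial of degree $j$ in $\cos\theta$, we have $G(\theta)=p(r_1\cos\theta_1,\dots,r_d\cos\theta_d)$ for some $p\in\Pi_k$. (If $r_i=0$, then $G$ does not depend on $\theta_i$.) Thus $\|h-p\|_B=\|g-G\|$.

Expand $g(\theta+s/k)$ about $\theta$ to order $m-1$ and integrate against $K$. Only $g(\theta)$ and the remainder survive, so
$$\|g-G\|\le k^{-m}\max_{|\alpha|=m}\|D^\alpha g\|\int|s|^m|K(s)|\,ds .$$
By the chain rule, $D^\alpha g$ is a sum of terms $r^\beta D^\beta h$ with $1\le|\beta|\le m$, each multiplied by a trigonometric polynomial that depends only on $\alpha$ and $\beta$. Since $r^\beta\le r_i$ whenever $\beta_i\ne0$, we get $\|D^\alpha g\|\le C'(m,d)\sum_i r_iA_i$. $\square$

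*Proof of Theorem 1.* Take $k=\lceil(4C/\epsilon)^{1/m}\rceil$ and
$$M=\dim\Pi_k\le(k+1)^d\le3^d(4C/\epsilon)^{d/m}.$$
Let $\delta=\frac\epsilon2\sum_i r_iA_i$. If $\delta>0$, Lemma 2 gives $p\in\Pi_k$ within $\delta/2$ of $h$ on $B$, and Lemma 1 gives $Q\in\mathcal S_{M,d}$ within $\delta/2$ of $p$. If $\delta=0$, then $h$ is constant on $B$ by (2), and a multiple of one unit with $w=0$ and $\sigma(b)\ne0$ represents it exactly. $\square$

*Notes.* The case $B=I^d$ is the upper bound of [2] that appears as Theorem 1 of [1]. Lemma 1 is the statement of Corollary 1 of [1], with the same count $\binom{d+k}{k}$.

### 3.4 Deep networks on a binary tree

The next statement is the main theorem of [1], with the dependence of the constant made explicit.

**Theorem 2.** *Let $\sigma$ be infinitely differentiable and not a polynomial, let $f\in W_m^{n,2}$, and let $0<\epsilon\le1$. There is a deep network $P$ on the same tree as $f$ with $\|f-P\|\le\epsilon$ and*
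$$N\le c(m,2)\,(n-1)\,\epsilon^{-2/m}$$
*units. The constant is independent of $n$, the tree, $f$ and $\sigma$.*

*Proof.* Take $M$ from Theorem 1 with $d=2$. Let $f_v$ be the function on $I^n$ computed by the target at node $v$. Working up from the leaves, we construct network outputs $P_v$ such that
$$\|f_v-P_v\|+\epsilon\|P_v\|\le\epsilon . \tag{3}$$
At a leaf, $P_v=f_v$ is a coordinate, and (3) holds.

Let $v$ be an internal node with constituent $h$. Write $f_i,P_i$ ($i=1,2$) for the functions at its children, and put
$$e_i=\|f_i-P_i\|,\qquad r_i=\|P_i\| .$$
By induction $e_i+\epsilon r_i\le\epsilon$. In particular $r_i\le1$, so the $r_i$ define a box $B$, which contains all values of $(P_1,P_2)$. Theorem 1 gives $Q\in\mathcal S_{M,2}$ with
$$\|h-Q\|_B\le\delta:=\frac\epsilon2\sum_i r_iA_i .$$
Set $P_v=Q(P_1,P_2)$. This is within $\delta$ of $h(P_1,P_2)$. Hence, using (2),
$$\|f_v-P_v\|\le\sum_iA_ie_i+\delta,\qquad \|P_v\|\le\|h\|+\delta .$$
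Since $(1+\epsilon)\delta\le2\delta=\epsilon\sum_i r_iA_i$, it follows from (1) that
$$\|f_v-P_v\|+\epsilon\|P_v\|\;\le\;\sum_iA_i(e_i+\epsilon r_i)+\epsilon\|h\|\;\le\;\epsilon\Big(\sum_iA_i+\|h\|\Big)\;\le\;\epsilon .$$
This proves (3). At the root, (3) gives $\|f-P\|\le\epsilon$, and the network has $(n-1)M$ units. $\square$

The reason errors do not accumulate can be read off from (1). A constituent that transmits errors almost undamped has $\sum_iA_i$ close to $1$, so its output is small. The next node then works on a box that is thin in that direction, and the new error from that direction is correspondingly small.

## 4 General compositionality: functions on a directed acyclic graph

Replace the tree by a finite directed acyclic graph with one sink. The sources carry the coordinates of $x\in I^n$, and every other node $v$ applies a constituent to its $d_v$ inputs. The same argument gives the deep estimate of [1, Theorem 3].

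**Theorem 3.** *Suppose the constituent of $f$ at each non-source node $v$ lies in $W^{d_v}_{m_v}$, and let $0<\epsilon\le1$. Then a network on the same graph approximates $f$ within $\epsilon$ using at most*
$$\sum_v c(m_v,d_v)\,\epsilon^{-d_v/m_v}$$
*units, where the sum is over the non-source nodes.*

*Proof.* Establish (3) in a topological order of the nodes. At $v$, apply Theorem 1 with $(m,d)=(m_v,d_v)$ and let $i$ run from $1$ to $d_v$. The computation in Theorem 2 is unchanged, because it uses neither the number of inputs nor the disjointness of the variables on which they depend. $\square$

## 5 Notes on the proof

1. *Comparison with the earlier argument.* The table sets the proof above against that of [1], completed by [2] or [4].

   | Task | Earlier argument | Here |
   |---|---|---|
   | Find a bias where no derivative of $\sigma$ vanishes | Theorem of [3] | Not needed |
   | Realize $\Pi_k$ with $O(k^d)$ units | Multivariate divided differences, or ridge decomposition and univariate differences | Extract a basis and rescale |
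   | Obtain the rate $k^{-m}$ | Quoted Jackson-type estimate | Proved by one convolution |
   | Keep outputs in the domain | Not addressed in [1] | Inequality (3) |
   | Keep the count linear in $n$ | Dependence on depth not tracked | Inequality (3) |

2. *Normalization.* The independence of depth uses the bound (1), which is part of the definition of $W_m^{n,2}$ in [1]. Suppose instead that the constituents take values in $[-1,1]$ and that the left side of (1) is at most $\Lambda\ge1$. For $0<\eta<1$, Theorem 1 approximates $(1-\eta)h$ on $I^2$ within $\eta$ by a network $Q$ with $O((\Lambda/\eta)^{2/m})$ units. Then $|Q|\le1$ and $|h-Q|\le2\eta$ on $I^2$. By (2), the error for a tree of depth $D$ is at most $2\eta(1+\Lambda+\dots+\Lambda^{D-1})$. So the exponent $2/m$ persists, with a constant that depends on $\Lambda$ and $D$.

3. *Scope.* As in [1], complexity means the number of units, and the coefficients $a_j(t)$ may be very large. The lower bounds for shallow networks and the ReLU estimates discussed in [1] are separate results and are not reproved here.
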